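# Shallow particle-preserving fermionic designs beyond one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the depth needed to imitate a Haar-random particle-preserving free-fermion unitary on $n$ Jordan–Wigner qubits. This is the randomization behind fermionic shadows with mode-independent sample complexity, and on a line it requires linear depth. We show that $O(t\log n+\log(1/\varepsilon))$ rounds of random constant-size gates, separated by random permutations of the modes, form a $t$-design with relative error $\varepsilon$ at all particle numbers simultaneously. With all-to-all connectivity and inverse-polynomial error, this gives ancilla-free circuits of depth $O(t\log^3n)$, which for $t\le n$ is optimal up to logarithmic factors. For fixed $t\ge2$ and inverse-polynomial error, we determine the optimal depth in two settings: $\Theta(\sqrt n)$ on a square grid without ancillas, and $\Theta(\log n)$ with all-to-all connectivity and $O(n\log^2n)$ ancillas. Every variance bound for the standard particle-preserving shadow estimator carries over, up to a factor $1+\varepsilon$ and a bias of at most $\varepsilon$ standard deviations. Our main technical result is that one round contracts every irreducible representation of $U(n)$ by a factor exponentially small in the number of nonzero entries of its highest weight.

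## I. Introduction

A randomized measurement protocol consumes copies of a state, classical computing time and circuit depth [1]. For $\eta$ fermions in $n$ modes, there has been much progress on the first two. Low [2] proposed applying a Haar-random orbital rotation $u\in U(n)$ and then measuring occupations. West, Cerezo and Larocca [3] proved that this estimates any Slater determinant overlap with variance $O(\eta\log\eta)$. Koizumi et al. [4] obtained variance $O_k(\eta^k)$ for entries of the $k$-body reduced density matrix. Neither bound depends on $n$.

The circuits are less satisfactory. A generic orbital rotation has $n^2$ parameters, and its standard second-quantized implementation has depth $O(n)$ [5]. Ref. [3] notes that a 3-design would suffice, shows that nearest-neighbour particle-preserving matchgates on a line cannot form one in sublinear depth, and asks whether second quantization must come with deep circuits. Ref. [4] asks whether an efficient discrete ensemble can retain mode independence. A natural approach is to use a unitary $3\eta$-design on $\mathbb C^n$, but at constant filling its order grows linearly with $n$.

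Our first result removes the particle number from the problem. Alternating random two-mode gates with random permutations gives a fermionic $t$-design after $O(t\log n)$ rounds. Many-particle representations have large dimension, but the Pauli principle forces them to have many rows, and we prove that every row speeds up convergence. For fixed $t$, gates on $\sqrt n$ modes reduce the number of rounds to a constant.

Second, we turn these ensembles into qubit circuits and prove lower bounds (Table I). The linear depth found in Ref. [3] is a consequence of one-dimensional connectivity, and disappears on a grid or with long-range gates. For shadows on an even number of modes, the only operations needed are permutations, balanced beam splitters and phases $i$. This answers the question of Ref. [4], up to a bias that decays exponentially in the number of rounds.

The closest earlier work concerns the full matchgate group. There too, shallow designs are impossible on a line [6–8], in contrast with the full unitary group [9]. Beyond one dimension, West, Cerezo and Larocca [10] constructed strong matchgate designs in nearly optimal depth, including all-to-all logarithmic-depth 3-designs made of Clifford matchgates. We claim no priority for shallow designs over that group, or for using fermionic routing to obtain them. Matchgate designs change the particle number, however, and the Clifford approach [11] is unavailable here: particle-preserving Clifford matchgates only permute and rephase orbitals, so they do not even form a 2-design. In the other direction, our theorem does imply matchgate designs with linear dependence on $t$.

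| Connectivity | Ancillas | Givens network [5] | This work | Lower bound |
|---|---|---|---|---|
| Line | none | $O(n)$ | – | $\Omega(n)$ |
| Square grid | none | $O(n)$ | $O(\sqrt n)$ | $\Omega(\sqrt n)$ |
| All-to-all | none | $O(n)$ | $O(\log^3n)$ | $\Omega(\log n)$ |
| All-to-all | $O(n\log^2n)$ | $O(n)$ | $O(\log n)$ | $\Omega(\log n)$ |

*Table I. Depth of particle-preserving $t$-designs, for fixed $t\ge2$ and inverse-polynomial relative error.*

## II. Preliminaries

An orbital rotation $u\in U(n)$ acts on Fock space as $\Gamma(u)=\bigoplus_\eta\Lambda^\eta u$. We identify Fock space with $n$ qubits by the Jordan–Wigner transformation. Circuits consist of two-qubit gates. Ancillas start in $|0\rangle$ and are returned to it.

Let $\mathcal P_t$ be the span of the matrix entries of $\Gamma(u)^{\otimes t}\otimes\overline{\Gamma(u)}^{\otimes t}$. A probability measure $\nu$ on $U(n)$ is an *$\varepsilon$-approximate $t$-design* if
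$$
(1-\varepsilon)\int f\,du\ \le\ \mathbb E_\nu f\ \le\ (1+\varepsilon)\int f\,du
\qquad\text{for every nonnegative } f\in\mathcal P_t, \tag{1}
$$
where $du$ is Haar measure. It is *exact* if (1) holds with $\varepsilon=0$. Otherwise we take $0<\varepsilon<1$.

This is a strong, relative-error notion of design [12]. It covers every outcome probability of an experiment with $t$ queries, each to $\Gamma(u)$ or to its inverse, transpose or conjugate. There is no restriction on the particle number.

Our ensembles are defined as follows. Fix $2\le b\le n$, and divide $[n]$ into intervals, called *blocks*, of sizes between $b$ and $2b-1$. Let $K$ be the corresponding block-diagonal subgroup of $U(n)$. Let $\nu_{b,T}$ be the law of
$$
u=\sigma_Tg_T\,\sigma_{T-1}\cdots\sigma_1g_1\,\sigma_0, \tag{2}
$$
where the $\sigma_i$ are uniform permutation matrices, the $g_i$ are Haar-random in $K$, and all factors are independent. With blocks of size two, this is a version of the parallel Kac walk [13].

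Write $(\pi_\lambda,V_\lambda)$ for the irrep of $U(n)$ with highest weight $\lambda_1\ge\dots\ge\lambda_n$, and $d_\lambda$ for its dimension. Its *rank* is
$$
r(\lambda)=\max\big(\#\{i:\lambda_i>0\},\ \#\{i:\lambda_i<0\}\big).
$$
The name follows an analogous notion for finite groups [14].

## III. Results

Our main result is the following.

**Theorem 1.** *Let $2\le b\le n$ and $t\ge1$. The ensemble $\nu_{b,T}$ is an $\varepsilon$-approximate $t$-design if either*

*(a) $T\ge100\,\big(5t\ln n+\ln(1/\varepsilon)\big)$, or*

*(b) $T\ge C_t\ln(n/\varepsilon)/\ln b$, where $C_t$ depends only on $t$.*

*If either condition holds with $(2t,1/3)$ in place of $(t,\varepsilon)$, there is also an exact $t$-design whose density with respect to $\nu_{b,T}$ lies between $1/2$ and $3/2$.*

The last statement asserts existence only. The theorem rests on an estimate that holds for all irreps and makes no reference to fermions.

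**Theorem 2.** *For every $2\le b\le n$, every $T\ge1$ and every highest weight $\lambda$,*
$$
\big\|\mathbb E_{u\sim\nu_{b,T}}\,\pi_\lambda(u)\big\|_\infty\le e^{-T\,r(\lambda)/100}.
$$

*Proof of Theorems 1 and 2 (sketch).* We need only consider vectors $\psi\in V_\lambda$ fixed by permutations and phases. We must bound the probability that $\psi$ passes a test of $U(2)$-invariance on each of many disjoint pairs of modes.

First, a single test fails with probability at least $r/(9n)$. To see this, we grow a set $B$ on which the state is $U(B)$-invariant, trying to add one mode at a time. The branching rule forces at least $r$ failed attempts. A zonal spherical function shows that no attempt is more than nine times as likely to fail as the first.

Second, a Capelli identity shows that discarding one mode lowers the rank with probability at most $2r/n$. Enough rank therefore survives as pairs are tested and discarded, and an exponential potential gives Theorem 2.

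An irrep that contributes to $\mathcal P_t$ has $|\lambda_i|\le t$. If it also has a phase-invariant vector, its dimension is at most $n^{2tr}$. Thus $O(t\log n)$ rounds overcome the dimension at every rank, which gives (a). Part (b) uses an additional estimate for large blocks. The full proofs are in Appendices A and B. ∎

We next implement the ensembles on qubits.

**Theorem 3.** *Put $T=\lceil t\ln n+\ln(1/\varepsilon)\rceil$. An $\varepsilon$-approximate $t$-design can be implemented:*

*(a) with all-to-all connectivity and no ancillas, in depth $O(T\log^2n)$;*

*(b) with all-to-all connectivity and $O(nT\log(nT))$ ancillas, in depth $O(T)$;*

*(c) for fixed $t$, on a $\sqrt n\times\sqrt n$ grid in snake order with no ancillas, in depth $O_t\big(\sqrt n\,\log(n/\varepsilon)/\log n\big)$.*

*The same bounds hold for designs over the group of all parity-preserving matchgate unitaries.*

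These bounds leave little room for improvement.

**Theorem 4.** *Let $\nu$ be any $\varepsilon$-approximate $t$-design.*

*(a) If $t\ge2$, implementing $\nu$ requires depth $\Omega(n)$ on a line, $\Omega(\sqrt n)$ on a square grid, and $\Omega(\log n)$ with all-to-all connectivity. This holds with any number of ancillas.*

*(b) If $t\le n$ and $n$ is sufficiently large, then, except with probability $2^{-tn/8}$ over $u\sim\nu$, every circuit for $\Gamma(u)$ has $\Omega(tn/\log n)$ gates. Without ancillas, its depth is therefore $\Omega(t/\log n)$.*

Finally, we return to shadows. Given an $\eta$-particle state $\rho$, apply $\Gamma(u)$ and measure the occupied set $Z$. For an operator $O$ on the $\eta$-particle space, the standard estimator of $o=\operatorname{Tr}[O\rho]$ is
$$
\hat o(u,Z)=\operatorname{Tr}\!\big[O\,\mathcal M^{-1}\big(\Gamma(u)^\dagger|Z\rangle\langle Z|\Gamma(u)\big)\big].
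$$
Here $\mathcal M$ is the measurement channel for Haar-random $u$. It is invertible, so $\hat o$ is unbiased under Haar measure [2,4]. We use this estimator unchanged.

**Theorem 5.** *Let $V$ be the variance of $\hat o$ under Haar measure. Under any $\varepsilon$-approximate 3-design,*
$$
|\mathbb E\hat o-o|\le\varepsilon\sqrt V,\qquad \mathbb E|\hat o-o|^2\le(1+\varepsilon)V .
$$
*For even $n$, such a design is given by (2) with blocks of size two and $T=O(\log(n/\varepsilon))$, each gate being uniform in the finite group generated by*
$$
\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&0\\0&i\end{pmatrix}.
$$

In particular, for $\eta\le n/2$ we may insert the bounds of Ref. [3]. These are $V\le(\eta+1)H_{\eta+1}$ for Slater overlaps, with $H_m$ the harmonic number, and $V\le(2\eta+1)\|h_0\|_2^2$ for a quadratic observable with traceless part $h_0$. The $k$-body bounds of Ref. [4] transfer in the same way.

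## IV. Discussion

The spectral gap of the Kac walk is the subject of classical work [15–17]. A gap alone is not enough for our purpose. The irreps in $\mathcal P_t$ can have dimension $e^{\Theta(tn)}$, so a constant contraction per round would give a bound linear in $n$. Theorem 2 supplies the missing information, namely that large representations converge much faster than the gap suggests. The overlap eigenvalues in our Lemma 1 are the complex analogues of those used by Carlen, Carvalho and Loss [17]. The adaptive procedure that relates them to rank is, to our knowledge, new.

Relative error makes the result useful beyond shadows. Every second-moment proof of anticoncentration for Haar-random fermionic linear optics, such as that for Fermion Sampling [18], applies to our circuits. Also, $\det(A+uB)$ is a linear combination of minors of $u$ for any fixed $n\times n$ matrices $A,B$. Products of $O(tn\log n)$ two-mode rotations therefore reproduce the Haar value of $\mathbb E|\det(A+uB)|^{2t}$ to inverse-polynomial relative error.

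Our constants are large, and the results should be read as asymptotic. We have not obtained depth $O(\log n)$ without ancillas, although any faster fermionic router improves Theorem 3(a) proportionally. The optimal joint dependence on $t$ and $n$ on a grid remains open, as does efficient sampling of the exact designs.

## Appendix A: Rank and the contraction of irreps

In this appendix we prove Theorem 2. We work in an arbitrary finite-dimensional unitary representation of $U(m)$.

For $B\subseteq[m]$, let $U(B)$ be the unitary group on the coordinates in $B$, and let $P_B$ project onto its fixed vectors. A vector is *symmetric* if it is fixed by all permutation matrices and all diagonal unitaries. It has *type $\lambda$* if it lies in the $\lambda$-isotypic component. Each isotypic component of a symmetric vector is symmetric.

Let $R_j$ act as $r(\mu)$ on vectors of type $\mu$ for $U([j])$, and put $R_0=0$. These operators commute. By the branching rule, the irreps $\mu$ of $U(m-1)$ inside $V_\lambda$ satisfy
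$$
\lambda_j\ge\mu_j\ge\lambda_{j+1}. \tag{A1}
$$
Hence $R_j-R_{j-1}$ has eigenvalues in $\{0,1\}$. In particular, if a nonzero vector of type $\lambda$ is fixed by $U(B)$, then
$$
r(\lambda)\le m-|B|. \tag{A2}
$$

**Lemma 1.** *If $m\ge2$ and $\psi$ is a symmetric unit vector of type $\lambda$, then*
$$
1-\langle\psi|P_{\{1,2\}}|\psi\rangle\ge\frac{r(\lambda)}{9m}.
$$

*Proof.* Start with $B=\{1\}$. For $j=2,\dots,m$ in turn, measure the projector $P_{B\cup\{j\}}$. On a *pass* (outcome 1), add $j$ to $B$. On a *fail*, leave $B$ unchanged.

Every branch has type $\lambda$, since the projectors are averages of group elements. Every branch is also fixed by $U(B)$ for the current $B$. This holds initially and after a pass, and after a fail the branch is a difference of two $U(B)$-fixed vectors. By (A2), every run has at least $r(\lambda)$ fails.

Fix an unnormalized branch $\phi$ just before step $j<m$, and write $s=|B|$. Let $\tau$ transpose $j$ and $j+1$. The earlier measurements commute with $\tau$, so $\tau\phi=\phi$. Put
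$$
P=P_{B\cup\{j\}},\qquad P'=P_{B\cup\{j,j+1\}},\qquad v=(P-P')\phi .
$$
The branch for the next two outcomes (pass, fail) is $v$. Since $P'\phi$ is fixed by both $P$ and $\tau$, the branch for (fail, pass) is
$$
\tau P\tau(1-P)\phi=\tau(1-P\tau P)v. \tag{A3}
$$

To find the spectrum of $P\tau P$, decompose under $U(B\cup\{j,j+1\})\cong U(s+2)$. We use the standard description of harmonics on the complex sphere [19]. The irreps with a $U(s+1)$-fixed vector have highest weights $(a,0,\dots,0,-a')$, and that vector is unique up to scale. The normalized zonal function, evaluated at a point orthogonal to the pole, is zero if $a\ne a'$ and is $(-1)^a/\binom{s+a}{a}$ if $a=a'$.

These numbers are the eigenvalues of $P\tau P$ on the range of $P$. The vector $v$ has no component in the trivial irrep. The largest remaining eigenvalue occurs at $a=a'=2$ and equals
$$
\kappa_s=\frac{2}{(s+1)(s+2)} .
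$$
So (A3) gives, conditional on any history,
$$
\Pr(\text{fail, pass})\ge(1-\kappa_s)^2\Pr(\text{pass, fail}). \tag{A4}
$$

Define $\omega_s=\big(\frac{s+2}{3s}\big)^2$. Then $\omega_1=1$, $\omega_s\ge1/9$ and $\omega_{s+1}=(1-\kappa_s)^2\omega_s$. Let
$$
D_j=\mathbb E\big[\omega_{|B|}\,\mathbf 1\{\text{step }j\text{ fails}\}\big],
$$
with $B$ taken just before step $j$. Conditional on the history before step $j$, the contribution to $D_{j+1}$ is
$$
\omega_s\Pr(\text{fail, fail})+\omega_{s+1}\Pr(\text{pass, fail})\le\omega_s\Pr(\text{step }j\text{ fails}),
$$
by (A4). Hence $D_{j+1}\le D_j$, and every step fails with probability at most $9D_2$.

The expected number of fails is therefore at most $9mD_2$, and it is at least $r(\lambda)$. Since $D_2=1-\langle\psi|P_{\{1,2\}}|\psi\rangle$, the lemma follows. ∎

**Lemma 2.** *If $m\ge1$ and $\psi$ is a symmetric unit vector of type $\lambda$, then*
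$$
\langle\psi|R_m-R_{m-1}|\psi\rangle\le\frac{2r(\lambda)}m .
$$

*Proof.* We use the classical Capelli elements [20,21]. For $I\subseteq[m]$ of size $k$, let $c_I$ act on the $U(I)$-irrep $\mu$ as the scalar $\prod_{a=1}^k(\mu_a+k-a)$. Capelli's theorem says that $\sum_{|I|=k}c_I$ acts as a scalar on each irrep of $U(m)$. Evaluating on a highest-weight vector shows that this scalar is
$$
e_k^*(\lambda)=\sum_{i_1<\dots<i_k}\ \prod_{a=1}^k(\lambda_{i_a}+k-a).
$$
Induction on $m$, splitting off $\lambda_1$, gives
$$
F_\lambda(x):=\prod_{j=1}^m(x+\lambda_j-j)=\sum_{k=0}^me_k^*(\lambda)\prod_{j=k+1}^m(x-j). \tag{A5}
$$

Let $F^{(i)}(x)$ act as $F_\mu(x)$ on vectors of type $\mu$ for $U([m]\setminus\{i\})$. A set of size $k$ avoids exactly $m-k$ values of $i$. Therefore, on vectors of type $\lambda$, (A5) gives the operator identity
$$
\sum_{i=1}^mF^{(i)}(x)=\sum_k(m-k)\,e_k^*(\lambda)\prod_{j=k+1}^{m-1}(x-j)=F_\lambda(x+1)-F_\lambda(x). \tag{A6}
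$$

Suppose $\lambda$ has $p$ positive, $z$ zero and $q$ negative entries. Passing to the dual representation if necessary, assume $p=r(\lambda)\ge q$. The lemma is trivial if $p=0$. It is also trivial if $z=0$, because then $2p/m\ge1$.

Otherwise $F_\lambda(p+1)=0$ and $F_\lambda(p)\ne0$. Measure the type $\mu$ of $\psi$ under $U(m-1)$. By symmetry, all terms on the left of (A6) have the same expectation, so
$$
\mathbb E\left[-\frac{F_\mu(p)}{F_\lambda(p)}\right]=\frac1m .
$$
Interlacing forces $\mu_j=0$ for $p<j<p+z$. Hence
$$
-\frac{F_\mu(p)}{F_\lambda(p)}
=\frac1z\ \prod_{j=1}^{p}\frac{\mu_j+p-j}{\lambda_j+p-j}\ \prod_{j=p+z}^{m-1}\frac{j-p-\mu_j}{j+1-p-\lambda_{j+1}} .
$$
By (A1), every factor in the two products lies in $[0,1]$, and the factor with $j=p$ vanishes when $\mu_p=0$. Thus $\Pr(\mu_p>0)\ge z/m$.

When $\mu_p>0$ the rank does not drop. It therefore drops, by exactly one, with probability at most $(p+q)/m\le2r(\lambda)/m$. ∎

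*Proof of Theorem 2.* In $V_\lambda$, let $S$ and $P_K$ project onto the vectors fixed by permutations and by $K$, respectively. Then
$$
\mathbb E\,\pi_\lambda(u)=(SP_KS)^T .
$$
The group $K$ contains the diagonal unitaries, and averaging over those commutes with $S$. So the positive operator $SP_KS$ is supported on symmetric vectors. It suffices to prove that every symmetric unit vector $\psi$ satisfies
$$
\|P_K\psi\|^2\le e^{-r(\lambda)/100}. \tag{A7}
$$

We first analyse one pair. Let $\phi$ be a symmetric unit vector for $U(m)$, where $2\le m\le n$, whose type has rank $r$. Put $P=P_{\{m-1,m\}}$ and $\Delta=R_m-R_{m-2}$. These commute, and $\Delta$ has eigenvalues in $\{0,1,2\}$. Applying Lemma 2 to $U(m)$, and then to each isotypic component for $U(m-1)$, gives
$$
\langle\Delta\rangle_\phi\le\frac{2r}m+\frac{2r}{m-1}\le\frac{6r}m .
$$
For $0\le\theta\le0.01$ we have $e^{\theta\Delta}-1\le0.0102\,\Delta$. Together with Lemma 1, this yields
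$$
\langle Pe^{\theta\Delta}\rangle_\phi
\le\langle P\rangle_\phi+0.0102\,\langle\Delta\rangle_\phi
\le1-\Big(\frac19-0.0612\Big)\frac rm
\le e^{-0.04\,r/n}.
$$
All these operators preserve the isotypic components for $U(m)$. Summing over components shows that every symmetric vector $\phi$ for $U(m)$ satisfies
$$
\langle P\phi|e^{-\theta R_{m-2}}|P\phi\rangle\le\langle\phi|e^{-(\theta+0.04/n)R_m}|\phi\rangle. \tag{A8}
$$

Every block has size at least two, so the blocks contain $J=\lceil n/3\rceil$ disjoint pairs. Since $\psi$ is symmetric, we may relabel these as $\{n-1,n\},\{n-3,n-2\},\dots$

Let $\psi_i$ be the result of applying the first $i$ pair projectors to $\psi$. It is symmetric for $U(n-2i)$. Put $\theta_i=0.01(1-i/J)$, so that $\theta_i-\theta_{i+1}\le0.03/n$. By (A8), the quantity
$$
\langle\psi_i|e^{-\theta_iR_{n-2i}}|\psi_i\rangle
$$
is nonincreasing in $i$. At $i=0$ it equals $e^{-r(\lambda)/100}$. At $i=J$ it equals $\|\psi_J\|^2$, which is at least $\|P_K\psi\|^2$. This proves (A7). ∎

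## Appendix B: From contraction to designs

In this appendix we prove Theorem 1.

Realize $\Gamma^{\otimes t}\otimes\overline\Gamma^{\otimes t}$ as a Fock space with $t$ flavours of particles and $t$ flavours of holes on $n$ sites. Their creation operators $p_{ia}^\dagger$ and $h_{ia}^\dagger$ transform as $\mathbb C^n$ and its dual. All weights have entries in $[-t,t]$.

Conversely, suppose all $|\lambda_i|\le t$. Occupy $p_{ia}$ when $a\le\lambda_i$, and occupy $h_{ia}$ when $a\le-\lambda_i$. The resulting state is a highest-weight vector of weight $\lambda$. Thus $\mathcal P_t$ is spanned by the matrix coefficients of exactly these irreps.

The operators
$$
E_{aa'}=\sum_ih_{ia'}p_{ia}
$$
commute with $U(n)$. They annihilate the highest-weight vector above, since none of its sites holds both a particle and a hole. They therefore annihilate this entire copy of $V_\lambda$.

Only irreps with $\sum_i\lambda_i=0$ can contain symmetric vectors. For these, define the *degree* $k$ to be the sum of the positive entries of $\lambda$. Then $r(\lambda)\ge\lceil k/t\rceil$.

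An irrep of degree $k$ occurs in the subspace with $k$ particles and $k$ holes. It also occurs in $(\mathbb C^n\otimes\overline{\mathbb C^n})^{\otimes k}$. Summing over the irreps of degree $k$ in $\mathcal P_t$, we obtain
$$
\sum_\lambda d_\lambda^2\le\min\left\{n^{4k},\binom{tn}{k}^4\right\}\le\min\big\{n^{4k},(etn/k)^{4k}\big\}. \tag{B1}
$$

The next lemma gives the extra contraction supplied by large blocks.

**Lemma 3.** *Let $\lambda$ have degree $k\ge1$ and entries in $[-t,t]$. Let $\beta$ be an integer with $2\le\beta\le\min(b,\sqrt{n/k})$. Every symmetric unit vector $\psi\in V_\lambda$ satisfies*
$$
\|P_K\psi\|^2\le A_t^k\,\beta^{-k/(8t^2)},
$$
*where $A_t$ depends only on $t$.*

*Proof.* Use the copy of $V_\lambda$ constructed above. By phase invariance, each site holds equally many particles and holes. Call this number its *level*. The levels sum to $k\le n/4$, so at most $k$ sites are nonempty.

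Each site has even parity, so $\psi$ is an ordinary symmetric tensor over the sites. Probabilities below refer to measuring $\psi$ in the occupation basis.

*Step 1: few sites have level one.* Fix flavours $a,a'$. Split $h_{ia'}p_{ia}=x_i+y_i$, where $x_i$ acts on level one and $y_i$ acts on higher levels. Both annihilate the same two flavours, so $x_iy_i=y_ix_i=0$. Hence $X=\sum_ix_i$ and $Y=\sum_iy_i$ commute.

Since $(X+Y)\psi=0$, we have $X^j\psi=(-Y)^j\psi$. The operator $Y$ preserves the set of nonempty sites and has norm at most $k$ on the states involved. Thus $\|X^j\psi\|\le k^j$.

Let $N_0\ge n-k$ count the empty sites, and let $N_1$ count the level-one sites with flavours $(a,a')$. On symmetric tensors, $X$ is, up to sign, the bosonic hopping operator between these two site states. Therefore
$$
\|X^j\psi\|^2=\mathbb E\prod_{i=1}^j(N_0+i)(N_1-i+1)\ge(n-k)^j\,j!\,\Pr(N_1\ge j).
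$$
Taking $j=\lceil k/(2t^2)\rceil$ gives
$$
\Pr\Big(N_1\ge\frac k{2t^2}\Big)\le\Big(\frac{4et^2k}n\Big)^{k/(2t^2)}\le\Big(\frac{4et^2}{\beta^2}\Big)^{k/(2t^2)}. \tag{B2}
$$
Outside these $t^2$ events, fewer than $k/2$ sites have level one. More than $k/(2t)$ sites then have level at least two.

*Step 2: many of those sites are isolated.* Subdivide the blocks into *cells* with sizes between $\beta$ and $2\beta$. Given its size, the set of nonempty sites is uniformly random. Reveal its elements in random order. Each lands in an already occupied cell with conditional probability at most $2\beta k/(n-k)\le4/\beta$. Hence
$$
\Pr\big(\text{at least }k/(8t)\text{ such collisions}\big)\le2^k(4/\beta)^{k/(8t)}. \tag{B3}
$$
Outside this event, fewer than $k/(4t)$ nonempty sites share a cell.

Call a cell *isolated* if it has exactly one nonempty site and that site has level at least two. Let $\psi'$ be the component of $\psi$ with at least $k/(4t)$ isolated cells. Then $\|\psi-\psi'\|^2$ is at most $t^2$ times the bound in (B2), plus the bound in (B3).

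*Step 3: isolated cells contract.* Consider a cell of size $s$ holding one particle of each of $\ell\ge2$ given flavours, and one hole of each of $\ell$ given flavours. Different choices of flavours give orthogonal invariant subspaces. Each such subspace is $\operatorname{End}((\mathbb C^s)^{\otimes\ell})$ with the conjugation action of $U(s)$.

Its isolated states are $\sum_ic_i(|i\rangle\langle i|)^{\otimes\ell}$. Averaging over $U(s)$ sends such a state to
$$
\Big(\sum_ic_i\Big)\Pi_{\rm sym}\Big/\binom{s+\ell-1}\ell ,
$$
where $\Pi_{\rm sym}$ projects onto the symmetric subspace. The squared norm is thus multiplied by at most $s/\binom{s+\ell-1}\ell\le2/\beta$.

Let $Q\ge P_K$ be the product of the invariant projectors of the cells. It preserves the total level of every cell. Once these totals are fixed, there are at most $2^{k/2}$ possible sets of isolated cells. Cauchy–Schwarz over these sets gives
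$$
\|Q\psi'\|^2\le2^{k/2}(2/\beta)^{k/(4t)} .
$$
The inequality $\|P_K\psi\|^2\le2\|\psi-\psi'\|^2+2\|Q\psi'\|^2$ completes the proof. ∎

*Proof of Theorem 1.* Write $\nu=\nu_{b,T}$ and $W_\lambda=\mathbb E_\nu\pi_\lambda$. Define the real function
$$
w(u)=\sum_{\lambda:\ |\lambda_i|\le t}d_\lambda\operatorname{Tr}\big[W_\lambda\pi_\lambda(u)^\dagger\big].
$$
By Schur orthogonality, $\mathbb E_\nu f=\int fw\,du$ for all $f\in\mathcal P_t$.

We use the Fourier algebra norm $\|f\|_A=\sum_\lambda d_\lambda\|\hat f(\lambda)\|_1$. It dominates the supremum norm and is submultiplicative [22]. Let $a_\lambda$ be the norm of $SP_KS$ on $V_\lambda$. Then
$$
\|w-1\|_\infty\le\|w-1\|_A\le\sum_{\lambda\ne0,\ |\lambda_i|\le t}d_\lambda^2\,a_\lambda^T. \tag{B4}
$$
To prove (1), it suffices to bound this sum by $\varepsilon$.

*Condition (a).* For degree $k$, Theorem 2 gives
$$
a_\lambda^T\le e^{-T\lceil k/t\rceil/100}\le\varepsilon\,n^{-5k}.
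$$
By (B1), the sum is at most $\varepsilon\sum_{k\ge1}n^{-k}\le\varepsilon$.

*Condition (b).* Put $y=\max\{1,\min(b,\sqrt{n/k})\}$. After enlarging $A_t$, Lemma 3 gives $a_\lambda\le A_t^ky^{-k/(8t^2)}$, the case $y<2$ being trivial. Combining this with (A7),
$$
\frac{-\ln a_\lambda}{k}\ge\max\Big\{\frac1{100t},\ \frac{\ln y}{8t^2}-\ln A_t\Big\}
\ge c_t(1+\ln y)\ge c_t'\,\frac{\ln b}{\ln n}\,\ln\frac{etn}k ,
$$
for positive constants $c_t,c_t'$. The last step follows by considering separately the cases $y=b$ and $y\ge\sqrt{n/k}$.

Let $L=\ln(n/\varepsilon)/\ln n\ge1$ and $C_t=6/c_t'$. Then $a_\lambda^T\le(etn/k)^{-6kL}$. For $1\le k\le tn$ we have $(etn/k)^k\ge\max(n,e^k)$. By (B1), the sum in (B4) is at most
$$
\sum_{k=1}^{tn}(etn/k)^{-2kL}\le n^{-L}\sum_{k\ge1}e^{-k}\le\varepsilon .
$$

*Exact designs.* We correct the weights, as is usual in the construction of positive quadrature rules. Form $w$ at order $2t$, so that $\|w-1\|_A\le1/3$. The orthogonal projection $\Pi$ onto $\mathcal P_t$ preserves real functions and contracts $\|\cdot\|_A$. A Neumann series therefore solves
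$$
\varphi+\Pi\big((w-1)\varphi\big)=1
$$
with a real $\varphi\in\mathcal P_t$ satisfying $\|\varphi-1\|_A\le1/2$. This equation says that $\Pi(w\varphi)=1$.

For $f\in\mathcal P_t$ we have $\varphi f\in\mathcal P_{2t}$, so
$$
\mathbb E_\nu[\varphi f]=\int w\varphi f\,du=\int f\,du .
$$
Thus $\varphi\nu$ is a probability measure and an exact $t$-design. ∎

## Appendix C: Circuits, lower bounds and shadows

We use three known circuit constructions, none of which needs ancillas:

- An orbital rotation on $s$ consecutive modes has depth $O(s)$ on the corresponding line of qubits [5].
- With all-to-all connectivity, any fermionic permutation $\Gamma(\sigma)$ has depth $O(\log^2n)$ [23].
- On a square grid in snake order, any $\Gamma(\sigma)$ has depth $O(\sqrt n)$ [24].

We also need a parallel version of the merge-based routing of Ref. [25].

**Lemma 4.** *With all-to-all connectivity and $O(N\log N)$ ancillas, any fermionic permutation of $N$ modes has depth $O(\log N)$.*

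*Proof.* A permutation of qubits has depth two. It remains to apply to each basis state $|x\rangle$ the sign with exponent
$$
\sum_{i<j,\ \sigma(i)>\sigma(j)}x_ix_j .
$$
Group the pairs $(i,j)$ by the smallest dyadic interval containing both.

For one such interval, list its modes in decreasing order of $\sigma$. Fill a register in this order with $x_i$ for modes in the left half, and with $0$ for modes in the right half. Compute all prefix parities in depth $O(\log N)$. For each $j$ in the right half, apply a controlled-$Z$ between $x_j$ and the register entry for $j$. Then uncompute. This applies exactly the sign belonging to the interval.

Intervals of the same length are disjoint. Giving each of the $O(\log N)$ lengths its own copy of $x$ lets us treat all intervals in parallel. ∎

*Proof of Theorem 3.* For (a), use Theorem 1(a) with $b=2$ and the router of Ref. [23]. For (c), use Theorem 1(b) with the rows of the grid as blocks. Each round then has depth $O(\sqrt n)$.

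For (b), take $b=2$ and commute all permutations in (2) to the end. The result is one permutation preceded by $O(T)$ layers. Each layer consists of single-mode phases and disjoint rotations $\exp(\theta G_{ij})$, where $G_{ij}=a_i^\dagger a_j-a_j^\dagger a_i$.

We remove the Jordan–Wigner strings using auxiliary Majorana modes [26]. Give each mode $i$ an auxiliary mode $(i,s)$ for every layer $s$, with a chosen Majorana operator $\gamma_{i,s}$. For each rotation in layer $s$, prepare its two auxiliary modes in an even state with $\mathrm i\,\gamma_{i,s}\gamma_{j,s}=1$. This takes constant depth if the partners start next to each other. One fermionic permutation then places the auxiliaries of each mode immediately after it, in time order.

On the prepared state, we may replace $G_{ij}$ by $G_{ij}\,\mathrm i\,\gamma_{i,s}\gamma_{j,s}$. The new generator commutes with all the auxiliary constraints. Each of its terms is an even operator on modes $i,(i,s)$ times an even operator on modes $j,(j,s)$. When both pairs are adjacent in the Jordan–Wigner order, it acts on only four qubits.

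After each layer, swap every data mode fermionically past its used auxiliary. This makes it adjacent to the next one, so each layer has constant depth. A last fermionic permutation puts the data in their final order and reunites the auxiliary partners, which are then returned to $|0\rangle$. Lemma 4 with $N=O(nT)$ gives the stated depth and ancilla count.

For the matchgate group, designs are defined by (1) with the entries of $U^{\otimes t}\otimes\overline U^{\otimes t}$. By the Bloch–Messiah decomposition [27], every parity-preserving matchgate unitary is, up to a phase, $\Gamma(u_1)A\,\Gamma(u_2)$. Here $A$ is one layer of pairing gates on the modes $(2j-1,2j)$.

Draw $A$ by decomposing a Haar-random matchgate unitary. By bi-invariance, independent Haar-random $u_1,u_2$ then reproduce Haar measure. A nonnegative test function of order $t$ belongs to $\mathcal P_t$ in each $u_i$ separately. Drawing $u_1,u_2$ independently from an $(\varepsilon/3)$-approximate design therefore gives relative error at most $\varepsilon$. ∎

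*Proof of Theorem 4.* (a) We adapt the light-cone argument of Ref. [3]. Suppose qubit $j$ lies outside the forward light cone of qubit $1$. Its output is then the same for the vacuum and for one particle in mode $1$, so $u_{j1}=0$.

If every light cone has at most $M$ qubits, it follows that $\sum_j|u_{j1}|^4\ge1/M$. This function belongs to $\mathcal P_2$ and has Haar mean $2/(n+1)$. Hence $M\ge(n+1)/4$.

At depth $d$, we may take $M=2d+1$ on a line, $M=(2d+1)^2$ on a grid, and $M=2^d$ in general. The three bounds follow.

(b) We use the counting method of Ref. [28]. Let $|R\rangle$ have its first $\eta=\lfloor n/2\rfloor$ modes occupied. The vector $|R\rangle^{\otimes t}$ has highest weight $(t^\eta,0^{n-\eta})$. By Weyl's formula, the corresponding irrep has dimension
$$
D=\prod_{i\le\eta<j}\frac{t+j-i}{j-i}\ge(1+t/n)^{\eta(n-\eta)}\ge2^{t\eta(n-\eta)/n}.
$$
For any fixed $u_0$, Schur orthogonality shows that the Haar mean of $|\langle R|\Gamma(u_0^\dagger u)|R\rangle|^{2t}$ is $1/D$. By (1) and Markov's inequality,
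$$
\Pr_{u\sim\nu}\Big(|\langle R|\Gamma(u_0^\dagger u)|R\rangle|^2\ge\tfrac12\Big)\le\frac{2^{t+1}}D. \tag{C1}
$$

A circuit with $G$ gates touches at most $2G$ ancillas. Classify such circuits by the positions of their gates and by a $1/(10G)$-net in operator norm for each gate. There are $\exp\big(O(G\log(n+G))\big)$ classes. On input $|R\rangle$, two circuits in the same class have output fidelity at least $1/2$.

Apply (C1) to one representative of each class that contains an orbital rotation. The probability that $\Gamma(u)$ has a circuit with at most $G$ gates is then at most
$$
\exp\big(O(G\log(n+G))\big)\,\frac{2^{t+1}}D .
$$
For $G\le c\,tn/\log n$, with $c$ a small constant and $n$ large, this is at most $2^{-tn/8}$. Without ancillas a layer holds $O(n)$ gates, which gives the depth bound. ∎

*Proof of Theorem 5.* For each $Z$, both the outcome probability $p(Z|u)$ and the estimator $\hat o(u,Z)$ belong to $\mathcal P_1$. For any $s\in\mathbb C$, the function
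$$
f_s(u)=\sum_Zp(Z|u)\,|\hat o(u,Z)-o+s|^2
$$
is therefore a nonnegative element of $\mathcal P_3$. Its Haar mean is $V+|s|^2$.

Taking $s=0$ in (1) gives the second inequality, and also the first if $V=0$. Otherwise choose $s$ with $|s|=\sqrt V$ and with the same phase as the bias. Then
$$
4\sqrt V\,|\mathbb E\hat o-o|=\mathbb E_\nu[f_s-f_{-s}]\le4\varepsilon V,
$$
which gives the first inequality.

It remains to check the finite gate set. At $t=3$, the irreps of each $U(2)$ that occur have highest weights with $|\mu_1|,|\mu_2|\le3$. The two given matrices generate a finite group containing the scalar $e^{i\pi/4}$. A fixed vector therefore requires $\mu_1+\mu_2\equiv0\pmod 8$, and so $\mu_1+\mu_2=0$.

The remaining nontrivial irreps are those of $SO(3)$ with spin $1$, $2$ or $3$. The image of the finite group in $SO(3)$ is the rotation group of the cube, which has no fixed vector in any of them. Averaging over this finite group thus agrees with averaging over $U(2)$ on all of $\mathcal P_3$, and Theorem 1(a) applies. ∎
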